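# Persistent Flicker and a Sharp Convergence Threshold in Hopfield Networks with Spiking Dendrites

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an associative memory with symmetric couplings and linear input summation, every recall ends in a fixed point. The same holds for networks with non-additive dendrites once the somatic input is replaced by its average over the dendritic weights. Here we ask how many patterns the unaveraged network can store before recall ceases to end. First, we prove that at small extensive load, networks with many heterogeneous branches retrieve a pattern but avoid all fixed points for a time exponential in the number of neurons. If $\varepsilon$ is the fraction of wrong neurons, a fraction $\varepsilon^{4/3+o(1)}$ is unstable throughout. This occurs for exactly symmetric Hebbian couplings, for every nonzero jump of the dendritic nonlinearity, and for arbitrarily weak fluctuations of the somatic input. Second, for $N$ neurons with $N^\beta$ strongly spiking branches, we locate the transition. Recall terminates up to $\max\{4/3,\,2/(1+\beta)\}$ times the capacity for error-free recall, and above this load it continues for a stretched-exponential time.

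Keywords: statistical physics, associative memory, nonlinear dendrites, network convergence

## I. Introduction: Convergence of recall in networks of arborized neurons

An attractor network recalls a memory by relaxing from a cue to a stationary state. In the Hopfield model, relaxation is guaranteed by an energy function [1]. For $N$ neurons, a typical stored pattern is itself a fixed point up to $N/(2\ln N)$ patterns [2]. For $\alpha N$ patterns with small $\alpha$, the network stops at a nearby state with a fraction of errors that is exponentially small in $1/\alpha$ [3–5].

Biological dendrites do not sum linearly, because sufficiently strong input to one branch triggers a dendritic spike [6]. Breuer, Timme and Memmesheimer [7] built this into the Hopfield model by spreading each Hebbian coupling over $B$ spiking branches, with random fluctuations. They replaced the somatic input by its ensemble average and obtained an energy function for the resulting network. They noted that this energy occasionally increases in the unaveraged network, but their simulations with $N=100$ and $B=2$ always reached a fixed point. They concluded that dendritic nonlinearities maintain convergence.

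Failure to converge is familiar from networks with *asymmetric* couplings. In the extremely diluted model of Ref. [8], two trajectories near the same pattern never merge. Chaotic retrieval states also appear in the mean-field theory of sparse rate networks [9]. For dense random couplings, the dynamics has been studied by mean-field methods [10] and by counting attractors [11], and simulations and heuristic arguments indicate exponentially long transients [12]. These works concern point neurons, for which symmetric couplings restore convergence under asynchronous updates. To our knowledge, no threshold for convergence has been established for a network of arborized neurons.

We first treat an extensive number of patterns and determine the activity that persists during recall. We then turn to loads of order $1/\ln N$ and find the load at which this activity sets in. Both results hold even if the total coupling between any two neurons is exactly the symmetric Hebbian one. The proofs are given in the appendices.

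## II. Results

### A. Hebbian couplings distributed over dendritic branches

We use the deterministic network of Ref. [7]. It stores $P=\lfloor\alpha N\rfloor$ independent uniform patterns $\xi^p\in\{-1,+1\}^N$, and we study the recall of $\xi:=\xi^1$. The Hebbian couplings and linear fields are

$$w_{n,m}=N^{-1}\sum_{p=1}^P\xi_n^p\xi_m^p,\qquad w_{n,n}=0,\qquad u_n(v)=\sum_m w_{n,m}v_m .$$

Neuron $m$ contacts branch $b\in\{1,\dots,B\}$ of neuron $n$ with weight

$$w_{n,b,m}=\frac{w_{n,m}}{B}\Big[1+\sqrt{\kappa B}\,\big(g_{n,b,m}-\omega\,\bar g_{n,m}\big)\Big]. \tag{1}$$

The $g_{n,b,m}$ are independent standard Gaussians, $\bar g_{n,m}$ is their average over $b$, and $\kappa>0$ is fixed.

For $\omega=0$, this is the ensemble of Ref. [7] with $\mathrm{Var}[w]=\kappa B$, and the total coupling has relative variance $\kappa$. For $\omega=1$, the weights are normalized so that $\sum_bw_{n,b,m}=w_{n,m}$ exactly. The scaling with $B$ is that of single contacts: placing each coupling on one random branch gives the same means and covariances as $\omega=\kappa=1$.

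Each branch applies the nonlinearity $f$, with $f(u)=u$ for $u<\theta$ and $f(u)=D$ otherwise. At each time step, a uniformly chosen neuron $n$ is set to

$$T_n(v)=\mathrm{sign}\big(G_n(v)-\Theta\big),\qquad G_n(v)=\sum_{b=1}^B f\Big(\sum_m w_{n,b,m}v_m\Big), \tag{2}$$

where $\mathrm{sign}(0)=1$. With $d$ the Hamming distance, we define the *error rate* and the *flicker rate*,

$$\mathrm{err}(t)=N^{-1}d\big(v(t),\xi\big),\qquad \mathrm{fl}(t)=N^{-1}d\big(v(t),T(v(t))\big).$$

The flicker rate is the fraction of unstable neurons, or the probability that the next update changes the state. It vanishes exactly at fixed points.

### B. Two scenarios for the dendritic spikes

We fix $\vartheta\in[0,1)$, which plays the role of the effective neuronal threshold of Ref. [7].

*Spikes of arbitrary size.* We measure $\theta$ and $D$ in units of the fluctuations of the branch input, $\rho=\sqrt{\kappa\alpha/B}$. Fix any $D_0>\theta_0$ and let $f_0$ be the nonlinearity with these parameters. With $Z$ standard Gaussian and $\chi=\mathrm E[Zf_0(Z)]>0$, we set

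$$\theta=\rho\theta_0,\quad D=\rho D_0,\quad \Theta=B\rho\,\mathrm E[f_0(Z)]+\chi\vartheta,\quad c:=\frac{\mathrm{Var}[f_0(Z)]}{\chi^2}-\omega . \tag{3}$$

*Strong spikes.* We take $B$ odd, $D>2\max_n\sum_{b,m}|w_{n,b,m}|$, and

$$\theta=\vartheta/B,\qquad \Theta=BD/2,\qquad c:=\pi/2-\omega . \tag{4}$$

A neuron then fires exactly when most of its branches spike.

In both scenarios $c>0$, and we define

$$I=\frac{(1-\vartheta)^2}{2(1+c\kappa)},\qquad \varepsilon=e^{-I/\alpha}. \tag{5}$$

A *cue* is an initial state with $d(v(0),\xi)\le d_0N$, where $d_0=d_0(\vartheta)>0$ is a small constant. It may depend on the patterns, but not on the $g_{n,b,m}$ or the update order. Probabilities refer to the patterns, the weights and the update order.

### C. Persistent flicker at extensive load

**Theorem 1.** *Consider spikes of arbitrary size, Eq. (3), with any $\kappa>0$ and $\omega\in\{0,1\}$. For every $\zeta>0$ there is $\alpha_0>0$ such that the following holds for $\alpha<\alpha_0$, $B\ge B_0(\alpha)$ and all sufficiently large $N$. From any cue, with probability at least $1-\zeta$,*

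$$\varepsilon^{1+\zeta}\le \mathrm{err}(t)\le\varepsilon^{1-\zeta}\qquad\text{and}\qquad \varepsilon^{4/3+\zeta}\le \mathrm{fl}(t)\le\varepsilon^{4/3-\zeta}$$

*simultaneously for all times $4N/\alpha\le t\le\exp(N\varepsilon^{4/3+\zeta})$.*

The pattern is thus retrieved quickly and retained, but no fixed point is visited for an exponentially long time.

For $\omega=1$, both the nonlinearity and the heterogeneity are needed. If $f$ is linear, or if $\kappa=0$, then $G_n$ is a nondecreasing function of $u_n$, and Hopfield's energy function forces convergence after polynomially many flips. Yet both ingredients may be weak. The jump $D_0-\theta_0$ is arbitrary. The fluctuations neglected by the ensemble average shift the effective threshold by about $\sqrt{c\kappa\alpha}$, which for small $\kappa$ is an arbitrarily small fraction of the ordinary crosstalk $\sqrt\alpha$.

### D. Critical load for convergence

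**Theorem 2.** *Consider strong spikes, Eq. (4), with any $\kappa>0$ and $\omega\in\{0,1\}$. Let $\alpha=a/\ln N$ and $B=N^{\beta+o(1)}$ with fixed $a,\beta>0$, and set*

$$a_c=I\cdot\max\Big\{\frac43,\ \frac{2}{1+\beta}\Big\}. \tag{6}$$

*From any cue, the following holds with probability tending to one as $N\to\infty$.*

*(i) If $a<a_c$, the network reaches a fixed point within $4N/\alpha$ steps. This is the only fixed point within distance $d_0N$ of $\xi$. It equals $\xi$ if $a<I$, and it has $N^{1-I/a+o(1)}$ errors if $a>I$.*

*(ii) If $a>a_c$, let $\gamma=\min\{1-4I/(3a),\ 1+\beta-2I/a\}>0$ and fix $\zeta>0$. At all times $4N/\alpha\le t\le\exp(N^{\gamma-\zeta})$, there are $N^{1-I/a+o(1)}$ errors and between $N^{\gamma-\zeta}$ and $N^{\gamma+\zeta}$ unstable neurons.*

There are therefore three phases: exact recall, recall with frozen errors, and recall with persistent flicker. Adding branches narrows the middle phase until $B\approx\sqrt N$. For $\vartheta=0$, small $\kappa$ and $B\ge\sqrt N$, the two transitions lie near $N/(2\ln N)$ and $2N/(3\ln N)$ patterns.

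### E. Origin of the exponent 4/3

The following heuristic explains both results. Suppose that a fraction $\delta$ of the neurons flips. Each branch input then moves by a fraction $\sqrt\delta$ of its spread, so about $B\sqrt\delta$ branches cross $\theta$, in random directions. Relative to the spread $\sqrt B$ of the spike count, the net change is $\delta^{1/4}$. This square-root singularity of discontinuous branches is known from the theory of committee machines [13, 14]. If $B\sqrt\delta<1$, a single branch decides the response. In general, the effective threshold moves by about

$$\phi(\delta)=\min\big\{\delta^{1/4},\ \sqrt{B\delta}\big\}. \tag{7}$$

The density of neurons at threshold is about $\varepsilon$, so a fraction $\varepsilon\phi(\delta)$ becomes unstable. The self-consistent activity is $\delta=\min\{\varepsilon^{4/3},B\varepsilon^2\}$, and setting it equal to $1/N$ gives Eq. (6). The linear field, which carries the symmetry of the couplings, moves only by $\sqrt\delta$. It acts at the smaller scale $\varepsilon^2$.

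This argument ignores atypical states that could trap the dynamics. We exclude them by showing that the nearly stationary states are few, and that each one is surrounded by a shell in which the dynamics points outward.

## III. Conclusion: Spiking dendrites separate retrieval from convergence

For point neurons with symmetric couplings, convergence holds at every load. With heterogeneous spiking branches it has a capacity of its own. We found that (i) for strong spikes this capacity is an explicit multiple, between $4/3$ and $2$, of the error-free capacity, (ii) beyond it the pattern is still retrieved, and (iii) for many branches the remaining activity is the $4/3$ power of the error rate, whatever the size of the spikes. The energy function of Ref. [7] is valid for the averaged network, but arbitrarily small fluctuations around the average can prevent convergence for exponentially long times.

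Our results are asymptotic. They require many branches and $\mathrm{Var}[w]$ proportional to $B$, and we have not estimated $\alpha_0$ or $B_0$. They do not cover the two-branch networks simulated in Ref. [7]. There, and for continuous nonlinearities, the two competing effects are both of order $\varepsilon^2$, and the question remains open.

## Appendix A1: Reduction to neurons with state-dependent random thresholds

In Apps. A1–A5 we consider a sequence of networks with $N\to\infty$, $\alpha\to0$ and

$$\frac{\ln N}{\ln(1/\varepsilon)}\to\nu\in(0,\infty],\qquad \frac{\ln B}{\ln(1/\varepsilon)}\to\lambda\in(0,\infty].$$

We write $x\lesssim y$ if $x\le e^{o(1/\alpha)}y$, uniformly in all indices, and $x\approx y$ if also $y\lesssim x$. In particular, powers of $\alpha$ are $\approx1$. The letter $C$ denotes constants, and "w.h.p." means with probability tending to one. Note that $I\le1/2$.

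Let $J=\max\{4/3,\,2-\lambda\}<2$. Then $\varepsilon\phi(\varepsilon^J)\approx\varepsilon^J$. Since $\phi(\delta)/\sqrt\delta$ is nonincreasing,

$$\varepsilon\phi(\delta)\lesssim\varepsilon^{\zeta/2}\delta\ \text{ for }\delta\ge\varepsilon^{J-\zeta},\qquad \varepsilon\phi(\delta)\gtrsim\varepsilon^{-\zeta/2}\delta\ \text{ for }\delta\approx\varepsilon^{J+\zeta}. \tag{A1}$$

Moreover, $\sqrt\delta/\phi(\delta)$ is at most a fixed positive power of $\varepsilon$ when $\delta\le\varepsilon^{1/2000}$.

Put $s_n^2=\sum_mw_{n,m}^2$ and $\sigma_n=\sqrt\kappa\,s_n$. The input to branch $b$ of neuron $n$ is

$$\frac{u_n(v)}B+\frac{\sigma_n}{\sqrt B}\,(Z_b-\omega\bar Z),\qquad Z_b=s_n^{-1}\sum_mw_{n,m}g_{n,b,m}v_m . \tag{A2}$$

Given the patterns, $Z$ is a standard Gaussian vector in $\mathbb R^B$. The vectors $Z,Z'$ of two states $v,v'$ have coordinatewise correlation

$$r_n(v,v')=1-2s_n^{-2}\sum_{m:\,v_m\ne v_m'}w_{n,m}^2 .$$

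In Apps. A5 and A6 we construct random functions $Y_n(v)$, independent over $n$ given the patterns, and the rule

$$\tilde T_n(v)=\mathrm{sign}\,h_n(v),\qquad h_n(v)=u_n(v)-\vartheta+\sigma_nY_n(v).$$

They have the following properties, uniformly for $|y|=O(\alpha^{-1/2})$ and $\varepsilon^3\le\delta\le\varepsilon^{1/2000}$.

- **(Y0)** W.h.p., $d(T(v),\tilde T(v))\le N\varepsilon^3$ for all $v$.
- **(Y1)** All $Y_n(v)$ have the same positive, even, log-concave density $\psi$, and $\psi(y)\approx e^{-y^2/2c}$.
- **(Y2)** If $0\le r_n(v,v')\le1-\delta$, then $\Pr[Y_n(v)\ge y>Y_n(v')]\gtrsim\phi(\delta)e^{-y^2/2c}$.
- **(Y3)** If $r_n(v,v')\ge1-\delta$, then $\Pr[\,|Y_n(v)-Y_n(v')|>\alpha^{-4}\phi(\delta)]\le e^{-\alpha^{-3}}$.

By (Y1), the distribution function $\Psi$ of $\psi$ is log-concave, and $\Psi(-|y|)\approx e^{-y^2/2c}$ in the same range. Both theorems follow from the next statement, which we prove in Apps. A2–A4.

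**Proposition.** *Assume (Y0)–(Y3). From any cue, the following holds w.h.p.*

*(i) If $\nu<J$, there is a unique fixed point $z$ within distance $d_0N$ of $\xi$, and it is reached by time $4N/\alpha$. We have $z=\xi$ if $\nu<1$, and $d(z,\xi)\approx N\varepsilon$ if $\nu>1$.*

*(ii) If $\nu>J$ and $\zeta>0$ is fixed, then $\mathrm{err}(t)\approx\varepsilon$ and $\varepsilon^{J+\zeta}\le\mathrm{fl}(t)\le\varepsilon^{J-\zeta}$ for all $4N/\alpha\le t\le\exp(N\varepsilon^{J+\zeta})$.*

## Appendix A2: Properties of the Hebbian couplings

Let $H(x)=x\ln(e/x)$, so that there are at most $e^{NH(k/N)}$ sets of at most $k$ neurons. Let $W_A$ be the restriction of $(w_{n,m})$ to $A\times A$. We define the margin $\mu_n$ and the crosstalk $x_n$ by

$$\mu_n=\xi_n\big(u_n(\xi)-\vartheta\big)=1-N^{-1}-\xi_n\vartheta+x_n .$$

The function $x^2+(1-\vartheta-x)_+^2/(c\kappa)$ has minimum $2I$, attained at $x_*=(1-\vartheta)/(1+c\kappa)$. Put $\mu_*=1-\vartheta-x_*$.

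**Lemma.** *W.h.p. the patterns have the following properties.*

*(a) $s_n^2=(1+o(1))\alpha$ for all $n$.*

*(b) $\|W_A\|^2\le CH(|A|/N)$ for all $A$, with an absolute constant $C$.*

*(c) At most $N\varepsilon^3$ neurons have $|\mu_n|>5$, and $\sum_n\exp[-(\mu_n-3\alpha)_+^2/(2c\kappa\alpha)]\lesssim N\varepsilon$.*

*(d) If $\nu>1$, there is a set $\mathcal M$ of neurons with $\mu_n=\mu_*+o(1)$ such that $|\mathcal M|\,e^{-\mu_*^2/(2c\kappa\alpha)}\approx N\varepsilon$.*

*(e) Let $\ell$ be given with $\ln N\ll\ell\le N\varepsilon$. Whenever $d(v,v')\ge\ell$, all but $2\ell$ neurons satisfy $r_n(v,v')\le1-\ell/(2N)$.*

*Proof.* (a) Given $(\xi_n^p)_p$, the variables $N^2w_{n,m}^2/P$, $m\neq n$, are independent and uniformly subexponential with mean one. Bernstein's inequality and a union bound give the claim.

(b) A $P\times k$ matrix $\Xi$ of independent signs satisfies $\|P^{-1}\Xi^\top\Xi-\mathrm{Id}\|\le C\max\{\eta,\eta^2\}$, where $\eta=(\sqrt k+t)/\sqrt P$, with probability at least $1-2e^{-t^2}$ [15, Thm. 4.6.1]. We take $t^2=3NH(k/N)$, multiply by $P/N$, and sum the failure probabilities over all $A$.

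(c) $Nx_n$ is a sum of at most $\alpha N^2$ independent signs, so $\Pr[|x_n|\ge x]\le2e^{-x^2/2\alpha}$. Markov's inequality on a grid of mesh $\alpha$ gives $\#\{n:|x_n|\ge x\}\lesssim Ne^{-x^2/2\alpha}$ for all $x\in[0,3]$. The case $x=3$ gives the first claim, and summation over the grid gives the second.

(d) Condition on $\xi$ and choose a set $A$ of $P$ neurons with $\xi_n=1$. For $n\in A$ write

$$x_n=\sum_{p>1}\xi_n^pq_p+x_n',\qquad q_p=N^{-1}\sum_{m\notin A}\xi_m^p\xi_m .$$

W.h.p., $\sum_pq_p^2=(1+o(1))\alpha$ and $\max_p|q_p|\le3\sqrt{\ln N/N}=o(\alpha)$. Hence $\alpha\sum_p\ln\cosh(tq_p/\alpha)\to t^2/2$ for every $t$. By the Gärtner–Ellis theorem [16, Thm. 2.3.6], the first term of $x_n$ equals $-x_*+o(1)$ with probability $\approx e^{-x_*^2/2\alpha}\geq\varepsilon$.

Given the $q_p$, these events are independent over $n\in A$, so w.h.p. $\approx Ne^{-x_*^2/2\alpha}$ of them occur. Finally, $\Pr[|x_n'|>\alpha^{1/4}]\le2\exp(-\alpha^{-3/2}/2)$. By Markov's inequality, discarding such neurons has a negligible effect.

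(e) Fix a set $S$ of size $\ell$ and condition on the $P\times\ell$ matrix $\Xi$ of its pattern entries. By (b) we may assume $\|\Xi\|^2\le2P$. For $n\notin S$, the quantity $N^2\sum_{m\in S}w_{n,m}^2$ is a quadratic form in the signs $(\xi_n^p)_p$. Its matrix $\Xi\Xi^\top$ is positive semidefinite, with trace $\ell P$ and norm at most $2P$.

By the Hanson–Wright inequality [15, Thm. 6.2.1], the form is below $\ell P/2$ with probability at most $2e^{-\ell/C}$, independently over $n$. The probability that this happens for $\ell$ neurons outside some $S$ is at most $N^{2\ell}(2e^{-\ell/C})^\ell\to0$. Together with (a), this proves (e). ∎

From now on we fix such patterns. If $d(v,v')\le k$, property (b) gives

$$\sum_{n\in A}\big[u_n(v)-u_n(v')\big]^2\le CkH\Big(\frac{k+|A|}N\Big),\qquad 1-r_n(v,v')\le\frac C\alpha H\Big(\frac{2k}N\Big). \tag{A3}$$

Applying the first bound to sets of size at most $k$ shows that, whenever $\tau^2>CH(2k/N)$,

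$$\#\{n:|u_n(v)-u_n(v')|>\tau\}\le CkH(2k/N)/\tau^2 . \tag{A4}$$

Let $p_n=\Psi(-\mu_n/\sigma_n)$ be the probability that $\tilde T_n(\xi)\neq\xi_n$. By (Y1), (c) and (d), $\sum_np_n\lesssim N\varepsilon$, with $\approx$ if $\nu>1$. By independence, the same holds w.h.p. for $d_1:=d(\tilde T(\xi),\xi)$. In particular, $d_1=0$ if $\nu<1$. We choose an integer $k_0\approx\max\{1,N\varepsilon\}$ that bounds $\sum_np_n$ and, w.h.p., $d_1$.

## Appendix A3: Attraction and the upper bound on the flicker rate

**Contraction far from the pattern.** This step follows the classical approach of Refs. [4, 5]. Let $\delta_0=\varepsilon^{1/1000}$ and $\eta_0=(1-\vartheta)/3$. We claim that w.h.p.

$$d(\tilde T(v),\xi)\le k/5\qquad\text{whenever } k=d(v,\xi)\in[\delta_0N,\,3d_0N]. \tag{A5}$$

By the proof of (c), the number of neurons with $\mu_n<2\eta_0$ is $\lesssim N\varepsilon^{1/9}$, hence $o(k)$. By Eq. (A4), at most $k/10$ neurons have $|u_n(v)-u_n(\xi)|>\eta_0$, provided that $d_0$ is small. This fixes $d_0$.

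Each remaining neuron is wrong independently, with probability at most $\Psi(-\eta_0/\sigma_n)\le\varepsilon^{1/10}$. At least $k/20$ of them are wrong with probability at most $(20e\,\varepsilon^{1/10}/\delta_0)^{k/20}\le\varepsilon^{k/250}$. There are at most $(e/\delta_0)^k\le\varepsilon^{-k/500}$ states at distance $k$, so a union bound proves Eq. (A5).

**Contraction near the pattern.** If $\nu<J$, set $k_1=1$. If $\nu>J$, set $k_1=\lceil N\varepsilon^{J-\zeta}\rceil$ with $0<\zeta<1/10$. In both cases $N\varepsilon^{J-\zeta}\le k_1\le k_0$ for some fixed $\zeta>0$.

Define the parallel iterates $z^0=\xi$ and $z^{j+1}=\tilde T(z^j)$. Let $j_*=\lceil2/(\alpha\ln(1/\alpha))\rceil$, so that $\alpha^{j_*}\le\varepsilon^4$ and $2^{j_*}\approx1$. We claim that w.h.p., for all $j\le j_*$ with $d(z^j,\xi)\le3k_0$ and all integers $k_1\le k\le2\delta_0N$,

$$d(v,z^j)\le k\quad\Longrightarrow\quad d(\tilde T(v),z^{j+1})\le\alpha k . \tag{A6}$$

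The state $z^j$ depends on all the $Y_n$. We remove this dependence by *clamping*. For a set $A$, run the iteration with prescribed values of $z_n^i$ for $n\in A$ and $1\le i\le j$. This produces $2^{j|A|}$ candidate states. Each is independent of $(Y_n)_{n\in A}$, and one of them is $z^j$.

Put $\delta=k/N$ and $\tau=\alpha^{-6}\phi(\delta)\in[\varepsilon,\alpha/2]$. Since $\sigma_n\le1$, a neuron with $\tilde T_n(v)\ne\tilde T_n(z^j)$ belongs to one of four classes. We show that each has at most $\alpha k/4$ members.

1. *Neurons with $|u_n(v)-u_n(z^j)|>\tau$.* By Eq. (A4), their number is $\lesssim k\delta/\phi(\delta)^2$, which is at most $k$ times a positive power of $\varepsilon$.

2. *Neurons with $|u_n(z^j)-u_n(\xi)|>\alpha$.* By Eq. (A4), their number is $\lesssim k_0^2/N\approx\max\{N\varepsilon^2,1/N\}$. This is smaller than $k_1$ by a power of $\varepsilon$.

3. *Neurons outside class 2 with $|h_n(z^j)|\le2\tau$.* Clamping $A=\{n\}$ bounds their expected number by
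$$2^j\sum_n\frac{4\tau}{\sigma_n}\,\psi\Big(\frac{(|\mu_n|-3\alpha)_+}{\sigma_n}\Big)\lesssim N\varepsilon\tau ,$$
where we used (c). We apply Markov's inequality for all $j\le j_*$ and the $O(1/\alpha)$ dyadic values of $\tau$ in $[\varepsilon,\alpha]$. By Eq. (A1), the number is w.h.p. always $\lesssim\varepsilon^{\zeta/2}k$.

4. *Neurons with $|Y_n(v)-Y_n(z^j)|>\tau$.* By Eq. (A3), two states within distance $k$ have $1-r_n\le C\delta/\alpha^2$, and $\alpha^{-4}\phi(C\delta/\alpha^2)\le\tau$. Fix the set $S$ on which $v$ differs from $z^j$, and a set $A$ of size $\lceil\alpha k/4\rceil$. By clamping and (Y3), all of $A$ lies in this class with probability at most $(2^je^{-\alpha^{-3}})^{|A|}\le e^{-k/(5\alpha^2)}$. There are at most $e^{Ck/\alpha}$ pairs $(S,A)$, so the union bound over $S,A,k,j$ tends to zero.

This proves Eq. (A6). By induction on $j\le j_*$,

$$d(z^{j+1},z^j)\le\max\{\alpha^jd_1,\,\alpha k_1\},\qquad d(z^{j+1},z^1)\le2\alpha d_1+k_1 .$$

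The second bound maintains the condition $d(z^j,\xi)\le3k_0$. If $d_1=0$, all iterates equal $\xi$ and both bounds are trivial.

Let $z=z^{j_*}$. Then $d(\tilde T(z),z)\le\alpha k_1$ and $d(z,\xi)=o(\delta_0N)$, and $d(z,\xi)\approx N\varepsilon$ if $\nu>1$. Combining Eqs. (A5) and (A6) with (Y0) yields

$$d(T(v),z)\le\tfrac14\max\{d(v,z),\,k_1\}\qquad\text{whenever }d(v,z)\le2d_0N. \tag{A7}$$

**Asynchronous dynamics.** Let $R_t=d(v(t),z)$, so that $R_0\le\frac32d_0N$. While $k_1\le R_t\le2d_0N$, Eq. (A7) shows that at least $3R_t/4$ of the possible updates lower $R_t$ and at most $R_t/4$ raise it. In this range, $3^{R_t}$ and $(1-1/(2N))^{-t}R_t$ are therefore supermartingales. Hence $R_t$ drops below $k_1$ by time $4N/\alpha$, except with probability $3^{-d_0N/2}+CNe^{-2/\alpha}/k_1\to0$.

If $\nu<J$, then $k_1=1$. By Eq. (A7), $z$ is a fixed point and there is no other within distance $2d_0N$ of it. This proves part (i).

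If $\nu>J$, each later excursion from $k_1$ reaches $2k_1$ with probability at most $3^{-k_1}$. So w.h.p. $R_t\le2k_1$ for $4N/\alpha\le t\le e^{k_1}$. At these times,

$$N\,\mathrm{fl}(t)\le3k_1,\qquad \mathrm{err}(t)\approx\varepsilon,\qquad d(v(t),\xi)\le5k_0 . \tag{A8}$$

## Appendix A4: Repulsion and the lower bound on the flicker rate

Let $\nu>J$ and take $\zeta$ so small that $J+2\zeta<\min\{2,\nu\}$. Set

$$\ell=\lceil N\varepsilon^{J+\zeta}\rceil,\qquad \ell_0=\lceil N\varepsilon^{J+2\zeta}\rceil,\qquad \mathcal B=\{v:d(v,\xi)\le5k_0\}.$$

We call $v\in\mathcal B$ *quiet* if $d(v,\tilde T(v))\le2\ell_0$. Let $F$ range over the sets of at most $3\ell_0$ neurons that contain all $n$ with $|\mu_n|>5$. If $v$ is quiet, then for some $F$ the event

$$\mathcal A(v,F)=\{\tilde T_n(v)=v_n\text{ for all }n\notin F\}$$

occurs. We count quiet states by a first moment, as is customary for metastable states [17]. We then establish a gap around each of them, in the spirit of overlap-gap arguments [18].

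**Quiet states are few.** We show that

$$\sum_F\sum_{v\in\mathcal B}\Pr[\mathcal A(v,F)]\le e^{o(\ell)} . \tag{A9}$$

Write $y_n=(u_n(\xi)-\vartheta)/\sigma_n$ and $\Delta_n(v)=u_n(v)-u_n(\xi)$. Then

$$\Pr[\mathcal A(v,F)]=\prod_{n\notin F}\Psi\big(v_ny_n+v_n\Delta_n(v)/\sigma_n\big).$$

Let $Q$ be the product measure on states with $Q(v_n)=\Psi(v_ny_n)$ for $n\notin F$, and uniform on $F$. Define

$$V_n=\frac{v_n\,\psi(y_n)}{\sigma_n\Psi(v_ny_n)}\quad(n\notin F),\qquad V_n=0\quad(n\in F).$$

Since $\ln\Psi$ lies below its tangents,

$$\sum_{v\in\mathcal B}\Pr[\mathcal A(v,F)]\le2^{|F|}\,\mathrm E_Q\Big[\mathbf 1_{\mathcal B}(v)\exp\sum_nV_n\Delta_n(v)\Big]. \tag{A10}$$

Under $Q$, the $V_n$ are independent and centered. Concavity also gives $\psi(y)/\Psi(y)\le-\ln\Psi(y-1)$, so (Y1) implies $|V_n|\le K:=\alpha^{-2}$. A centered two-valued variable that is bounded by $K$ and takes one value with probability $p_n$ has variance at most $2K^2p_n$.

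Next we use the standard decoupling argument [15, Sec. 6.1]. Let $\Lambda$ be a uniformly random set of neurons, and let $v^\Lambda$ be $v$ with the coordinates in $\Lambda$ reset to $\xi$. Because $w_{n,n}=0$,

$$\sum_nV_n\Delta_n(v)=4\,\mathrm E_\Lambda\sum_{n\in\Lambda}V_n\Delta_n(v^\Lambda).$$

We apply Jensen's inequality, note that $v\in\mathcal B$ implies $v^\Lambda\in\mathcal B$, and average first over the coordinates in $\Lambda$. The expectation in Eq. (A10) is then at most

$$\max_{v'\in\mathcal B}\prod_n\mathrm E_Q\,e^{4V_n\Delta_n(v')}\le\max_{v'\in\mathcal B}\exp\Big[CK^2\sum_n\Delta_n(v')^2\big(p_n+\mathbf 1\{|\Delta_n(v')|>1/K\}\big)\Big].$$

Here we used the variance bound if $|\Delta_n|\le1/K$, and $|V_n\Delta_n|\le K^2\Delta_n^2$ otherwise.

By Eq. (A4), at most $k_0$ neurons have $|\Delta_n|>1/K$. Also $p_n\le1$ and $\sum_np_n\le k_0$. The last sum is thus at most $2\max_{|A|\le k_0}\sum_{n\in A}\Delta_n^2$, which is $\lesssim N\varepsilon^2$ by Eq. (A3). Since $J+\zeta<2$ and $\sum_F2^{|F|}\le e^{C\ell_0/\alpha}$, Eq. (A9) follows. By Markov's inequality, w.h.p. there are $e^{o(\ell)}$ quiet states.

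**Every quiet state is surrounded by unstable states.** We show that w.h.p.

$$v\text{ quiet and }\ell\le d(v,v')\le2\ell\quad\Longrightarrow\quad d(v',\tilde T(v'))\ge11\ell . \tag{A11}$$

Fix $v\in\mathcal B$, $F$ and $v'$, and put $\delta=\ell/N$. Call $n\in\mathcal M\setminus F$ *regular* if

$$v_n'=v_n,\qquad |\Delta_n(v)|\le\alpha,\qquad 0\le r_n(v,v')\le1-\delta/2,\qquad |u_n(v)-u_n(v')|\le\sqrt\delta/\alpha .$$

By Eqs. (A3), (A4) and property (e), the first three conditions and the removal of $F$ exclude $O(\ell)=o(|\mathcal M|)$ neurons. By Eq. (A3), $\sum_{n\in\mathcal M}[u_n(v)-u_n(v')]^2\le C\delta|\mathcal M|/\alpha$, so the last condition excludes at most $C\alpha|\mathcal M|$. At least half of $\mathcal M$ is therefore regular.

For regular $n$, let $y=(\vartheta-u_n(v))/\sigma_n$, and define $y'$ in the same way from $v'$. Then $y^2=(\mu_*^2+o(1))/(\kappa\alpha)$ and $|y-y'|\lesssim\sqrt\delta$. Since $Y_n(v)$ and $Y_n(v')$ have the same law, the two directions of crossing the level $y$ are equally likely. For either sign of $v_n$, (Y1) and (Y2) thus give

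$$\Pr\big[\tilde T_n(v)=v_n\ne\tilde T_n(v')\big]\ge\Pr[Y_n(v)\ge y>Y_n(v')]-|\Psi(y)-\Psi(y')|\gtrsim\phi(\delta)\,e^{-\mu_*^2/(2c\kappa\alpha)} .$$

The subtracted term is negligible because $\sqrt\delta/\phi(\delta)$ is at most a positive power of $\varepsilon$.

Conditionally on the product event $\mathcal A(v,F)$, the neurons remain independent. Each regular neuron is unstable at $v'$ with at least the probability above. By (d) and Eq. (A1), the expected number of such neurons is $\gtrsim N\varepsilon\phi(\delta)\gtrsim\varepsilon^{-\zeta/2}\ell$. By Chernoff's bound, there are fewer than $11\ell$ with conditional probability at most $\exp(-\varepsilon^{-\zeta/3}\ell)$. Summing over the at most $e^{C\ell/\alpha}$ states $v'$, and then over $(v,F)$ with Eq. (A9), proves Eq. (A11).

**The cue lies outside all shells.** For $v\in\mathcal B$, each $n\in\mathcal M\setminus F$ with $|\Delta_n(v)|\le\alpha$ gives either output with probability $\gtrsim e^{-\mu_*^2/(2c\kappa\alpha)}$. Hence $\Pr[\mathcal A(v,F)]\le\exp(-N\varepsilon^{1+o(1)})$. There are at most $e^{C\ell/\alpha}$ pairs $(v,F)$ with $d(v,v(0))\le2\ell$. So w.h.p. no quiet state lies within distance $2\ell$ of the cue.

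**The dynamics does not cross a shell.** Fix a quiet state $v$ and let $R_t=d(v(t),v)$. When $\ell\le R_t\le2\ell$, at least $10\ell$ neurons are unstable under $T$, by Eq. (A11) and (Y0). Flipping at most $2\ell$ of them lowers $R_t$, and flipping any other raises it. Hence $4^{-R_t}$ is a supermartingale in this range, and each entry from outside crosses the shell with probability at most $4^{-\ell}$.

The probability of visiting any quiet state by time $e^\ell$ is thus at most $e^{o(\ell)}e^\ell4^{-\ell}\to0$. Together with Eq. (A8) and (Y0), this gives $\ell_0\le N\,\mathrm{fl}(t)\le3k_1$ for $4N/\alpha\le t\le e^\ell$. Since $\zeta$ can be arbitrarily small, part (ii) of the Proposition follows. ∎

## Appendix A5: Threshold statistics for strong spikes and proof of Theorem 2

By Eq. (A2), most branches spike exactly when $h_n\ge0$, with

$$Y=Y(Z)=\sqrt B\,(\mathrm{med}\,Z-\omega\bar Z).$$

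Hence $T=\tilde T$ and (Y0) holds. We verify (Y1)–(Y3) for $\lambda<\infty$. Write $B=2B'+1$ and $X_b=Z_b-\mathrm{med}\,Z$. Up to a permutation, $X$ has one zero coordinate, $B'$ positive ones and $B'$ negative ones.

**Property (Y1).** Let $\Phi$ be the standard Gaussian distribution function. For $\omega=0$, up to a factor of order one, $\psi(y)$ equals $e^{-x^2/2}[4\Phi(x)\Phi(-x)]^{B'}$ at $x=y/\sqrt B$. This is even and log-concave. The expansion $\ln[4\Phi(x)\Phi(-x)]=-2x^2/\pi+O(x^4)$ gives $c=\pi/2$.

For $\omega=1$, we have $Y=-B^{-1/2}\sum_bX_b$. Integrating out the median shows that the nonzero $X_b$ have a density proportional to

$$\exp\Big[-\tfrac12|X|^2+\tfrac1{2B}\Big(\sum_bX_b\Big)^2\Big]$$

on their orthant. This is log-concave because $2B'<B$. Linear images of log-concave densities are log-concave [19], so $\psi$ is too.

Moreover, $\psi(y)=\sqrt B\binom{2B'}{B'}4^{-B'}e^{y^2/2}\psi_0(y)$, where the constant is of order one and $\psi_0$ is the density of $B^{-1/2}\sum_{i\le B'}(|g_i|-|g_i'|)$ for independent standard Gaussians $g_i,g_i'$. This sum has limiting variance $1-2/\pi$ and obeys the Gaussian moderate deviation principle on the scale $\alpha^{-1/2}\ll\sqrt B$ [16, Thm. 3.7.1]. Since $\psi$ is even and decreasing on $[0,\infty)$, it follows for $x\ne0$ that

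$$\alpha\ln\psi(x/\sqrt\alpha)\to\frac{x^2}2-\frac{x^2}{2(1-2/\pi)}=-\frac{x^2}{2(\pi/2-1)} .$$

By concavity, the convergence is locally uniform on $\mathbb R$.

**Property (Y2).** The crossing probability is even in $y$ and the same in both directions. By the Hermite expansion, it is nonincreasing in $r\in[0,1]$. It therefore suffices to bound $\Pr[Y\le y<Y']$ for $y\le0$ and $r=1-\delta$.

Write $Z'=r(Z+\eta Z'')$, with $Z''$ an independent standard Gaussian vector and $\eta=\sqrt{1-r^2}/r$ of order $\sqrt\delta$. Then

$$Y'=r\big[Y+\sqrt B\,\mathrm{med}(X+\eta Z'')-\omega\eta\sqrt B\,\bar Z''\big]. \tag{A12}$$

Let $\tau=\alpha^2\phi(\delta)$ and $\mathcal E=\{y-\tau\le Y\le y\}$. By (Y1), $\Pr[\mathcal E]\approx\phi(\delta)e^{-y^2/2c}$.

We first show that $\Pr[\mathrm{med}(X+\eta Z'')>0\mid\mathcal E]\ge1/2$. Given $Y=0$, the probability is $1/2$ by symmetry. The event is increasing in $X$, so it suffices that $X$ increases stochastically as $Y$ decreases.

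- For $\omega=0$, the nonzero coordinates given $Y$ are independent, with densities proportional to $e^{-x^2/2-xY/\sqrt B}$ on half-lines. These increase stochastically as $Y$ decreases.
- For $\omega=1$, they are independent signed half-Gaussians conditioned on their sum. Efron's theorem [20] states that, for independent variables with log-concave densities, the conditional expectation of a coordinatewise nondecreasing function is nondecreasing in the sum.

Next we raise the level $0$ to $x=2\tau/\sqrt B\le\eta$. Given $X$, the two events are the same function of independent bits, with means $\Phi(X_b/\eta)$ and $\Phi((X_b-x)/\eta)$ respectively. A bit with mean $\Phi(t)$ has Fisher information at most $Ce^{-|t|}$. Bounding total variation by Hellinger distance, the two probabilities differ by at most

$$C\,\frac x\eta\Big(\sum_be^{-|X_b|/\eta}\Big)^{1/2}. \tag{A13}$$

Divide $\mathbb R$ into $\lfloor1/\eta\rfloor$ intervals of equal Gaussian mass, each necessarily longer than $\eta$. By Chernoff's bound, each contains at most $CB\eta+\alpha^{-2}$ of the $Z_b$, except with probability $\eta^{-1}2^{-\alpha^{-2}}=o(\Pr[\mathcal E])$. Outside this exception, Eq. (A13) is at most $C\alpha\,\phi(\delta)\sqrt{1+B\eta}/(\eta\sqrt B)=O(\alpha)$.

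Finally, $\eta\sqrt B|\bar Z''|\le\tau$ with probability $1-o(1)$, because $\eta=o(\tau)$. Given $\mathcal E$, the bracket in Eq. (A12) thus exceeds $y$ with probability at least $1/2-o(1)$. As $y\le0$ and $0<r<1$, this implies $Y'>y$.

**Property (Y3).** The variable $\sqrt B(\bar Z-\bar Z')$ is centered Gaussian with variance at most $2\delta$. It exceeds $\alpha^{-4}\phi(\delta)/2$ in modulus with probability at most $2e^{-\alpha^{-8}/16}$. It remains to bound the probability that the medians differ by more than $x=\alpha^{-4}\phi(\delta)/(2\sqrt B)$.

If $B\sqrt\delta\le1$, the medians differ by at most $\max_b|Z_b-Z_b'|$. This gives the bound $2Be^{-\alpha^{-8}/16}$, which suffices because $\ln B=O(1/\alpha)$.

If $B\sqrt\delta>1$, we may assume $|\mathrm{med}\,Z|\le1$, which fails with probability at most $2e^{-B/C}$. If $\mathrm{med}\,Z'>\mathrm{med}\,Z+x$, then some $t\in\frac x2\mathbb Z\cap[-2,2]$ satisfies

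$$\sum_b\big(\mathbf 1\{Z_b\le t\}-\mathbf 1\{Z_b'\le t+x/2\}\big)>0 .$$

The summands are independent, with mean at most $-x/C$ and second moment at most $C(x+\sqrt\delta)$. Bernstein's inequality bounds the probability by $\exp[-Bx^2/(C(x+\sqrt\delta))]\le e^{-\alpha^{-4}/C}$. There are $e^{O(1/\alpha)}$ values of $t$, and the opposite direction is symmetric. This proves (Y3).

**Proof of Theorem 2.** Here $\varepsilon=N^{-I/a}$, $\nu=a/I$ and $\lambda=\beta\nu$. The conditions $\nu<J$ and $\nu>J$ are equivalent to $a<a_c$ and $a>a_c$, and $N\varepsilon^J=N^\gamma$. The theorem follows from the Proposition. ∎

## Appendix A6: Threshold statistics for spikes of arbitrary size and proof of Theorem 1

We first fix $\alpha$ and let $B\to\infty$, assuming that $t_n:=s_n/\sqrt\alpha$ satisfies $|t_n-1|\le1/B$. By Eq. (A2),

$$G_n=\rho\sum_bf_0\Big(t_n(Z_b-\omega\bar Z)+\frac{u_n}{\sqrt{\kappa\alpha B}}\Big).$$

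For fixed $Z$, this is nondecreasing and right-continuous in $u_n$, and for large $B$ it takes values on both sides of $\Theta$. The neuron thus fires exactly when $u_n-\vartheta+\sigma_nY^\circ\ge0$, for some function $Y^\circ$ of $Z$.

For fixed $x$, the sum $B^{-1/2}\sum_b[f_0(t_nZ_b+x/\sqrt B)-f_0(Z_b)]$ has mean tending to $\chi x$ and variance tending to zero. It is monotone in $x$, so it converges in probability uniformly on bounded intervals. We may therefore insert the tight random variable $x=u_n/\sqrt{\kappa\alpha}-\omega t_n\sqrt B\bar Z$. For each fixed value of $u_n$, this gives

$$\frac{G_n-\Theta}{\chi\sqrt{\kappa\alpha}}=\frac{u_n-\vartheta}{\sqrt{\kappa\alpha}}+B^{-1/2}\sum_bq(Z_b)+o(1)\quad\text{in probability},$$

where $q(z)=(f_0(z)-\mathrm E f_0)/\chi-\omega z$.

By the central limit theorem, whenever $r_n(v,v')\to r$, the pair $(Y^\circ(v),Y^\circ(v'))$ converges in law to a centered Gaussian pair $(\Gamma,\Gamma')$. Its variances are $c$, and its covariance is $\mathrm E[q(Z_1)q(Z_1')]$. On $[0,1]$ this covariance is nonnegative and nondecreasing in $r$.

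The function $q$ is a Lipschitz function plus a nonzero multiple of a step function. In mean square, the increments of these two parts are $O(1-r)$ and of exact order $\sqrt{1-r}$. Hence

$$C^{-1}\sqrt{1-r}\le\mathrm E(\Gamma-\Gamma')^2\le C\sqrt{1-r}\qquad(0\le r\le1).$$

For small $\alpha$, the Gaussian pair therefore satisfies (Y2) and (Y3) with $\phi(\delta)=\delta^{1/4}$. The probability in (Y3) is at most $2e^{-\alpha^{-8}/C}$. For (Y2), take $y\le0$ and condition on a value $\Gamma\in[y-\delta^{1/4},y]$. Then $\Gamma'$ has mean at least $y-\delta^{1/4}$ and standard deviation at least $\delta^{1/4}/C$, so it exceeds $y$ with probability bounded below.

Now let $Y_n(v)$ be the quantile transform of $Y_n^\circ(v)$ to the centered Gaussian law of variance $c$. Possible atoms are resolved with one independent uniform variable per neuron. Then (Y1) holds exactly, and $Y_n(v)-Y_n^\circ(v)\to0$ in probability.

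These limits hold along every sequence of admissible $t_n$ and convergent $r_n$, so they are uniform in $n$, $v$ and $v'$. We can thus choose $B_0(\alpha)\ge e^{1/\alpha^2}$ such that, for $B\ge B_0(\alpha)$:

- the probabilities in (Y2) and (Y3) are within $e^{-\alpha^{-4}}$ of their Gaussian values;
- $\Pr[T_n(v)\ne\tilde T_n(v)]\le8^{-1/\varepsilon^3}$ for all $n$ and $v$.

The first property gives (Y2) and (Y3). By the second and independence, a given state has more than $N\varepsilon^3$ disagreements with probability at most $2^N8^{-N}$. A union bound over the $2^N$ states gives (Y0).

**Proof of Theorem 1.** Suppose that the theorem fails for some $\zeta$. Then there are $\alpha_i\to0$ and $B_i\ge B_0(\alpha_i)$ such that, for arbitrarily large $N$ and some cue, the conclusion fails with probability above $\zeta$. Choose such $N_i$ large enough that $\nu=\infty$ and that w.h.p. $\max_n|t_n-1|\le1/B_i$. The latter is possible by the proof of part (a) of the Lemma.

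Along this sequence, (Y0)–(Y3) hold with $\lambda=\infty$, so $J=4/3$. Part (ii) of the Proposition then shows that the failure probability tends to zero, a contradiction. ∎
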